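# A short proof of posterior convergence for sampled radar echoes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A radar echo in Gaussian white noise is recorded through its averages over dyadic time intervals. Lasanen proved that the posterior distributions of the target parameters converge as the intervals are refined. We derive this from one conditional expectation identity, obtained by centring the likelihood at the true signal. The proof needs no change of measure, maximal inequality or integrable majorant of the likelihoods. For any prior density, any Borel direct map into $L^2$ and any fixed square-integrable true signal, the posterior densities converge almost surely at each fixed point, and almost surely in $L^1$.

## 1. Introduction

The echo of a radar pulse from a piece of space debris carries information on the size, distance and motion of the piece. A digital receiver keeps only finitely many time averages of the noisy echo, and Bayes' formula turns them into a posterior distribution for the unknown parameters. One would like a faster receiver to bring this distribution close to the one determined by the analog echo.

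Lasanen [1, Theorem 4] proved that it does, for a continuous direct map and a continuous prior density with compact support. That proof first treats the exponents of the likelihoods by three martingale arguments. It then passes to the limit in the normalizing integral. The majorant needed for this step is built on a space of distributions from the Cameron–Martin formula, Doob's inequality and the compactness of the support.

Another route is to apply martingale convergence to the posterior probabilities themselves. This goes back to Doob [2]. Piiroinen [3] obtained weak convergence of posteriors along increasing σ-algebras in inverse problems (see the account in [4]). Berti, Pratelli and Rigo [5] obtained total variation convergence of predictive distributions from Banach space valued martingales. This route concerns signals drawn from the prior. To recover the theorem of [1], one must also identify the limit by an infinite-dimensional Bayes formula [6], reach an arbitrary true signal through the equivalence of shifted Gaussian measures, and treat the values of the densities. For smoothing linear direct maps, convergence under refinement of the data is also proved in [7].

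We divide the likelihood by its value at the true signal. After this division, the sampled likelihood is the conditional expectation of the analog one, under the probability measure we started with. The identity survives integration over the unknown, so the likelihoods and their integrals converge for the same reason, namely Lévy's upward theorem. We include the short proof of that theorem, so the argument rests only on basic integration theory and elementary properties of normal variables.

The ingredients are classical. Division by the true likelihood is standard in the study of posterior consistency [8]. The martingale in Theorem 2 is an elementary case of Kahane's martingale for Gaussian multiplicative chaos [9]; see also [10, Section 5]. The proof of Lemma 1 follows Andersen and Jessen [11], and the step to $L^1$ convergence is Scheffé's [12]. Our contribution is to observe that these suffice for the whole theorem of [1], even without its continuity, support and moment assumptions.

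## 2. The direct problem

Let $H$ be the real space $L^2([0,T])$. The unknown $X\in\mathbb R^4$ consists of the amplitude of the echo and the range, radial velocity and radial acceleration of the target. It has a Borel prior density $D_{pr}$. The echo produced by the parameter $x$ is $s(x)$, and we assume only that $s:\mathbb R^4\to H$ is Borel measurable.

The white noise $\epsilon$ is a family of centred Gaussian variables $\epsilon(f)$, $f\in H$, which is linear in $f$ and satisfies $E[\epsilon(f)\epsilon(g)]=\sigma^2(f,g)$ with $\sigma>0$. Fix a true signal $s_0\in H$, which need not lie in the range of $s$. The analog observation $Z=s_0+\epsilon$ is the family $Z(f)=(s_0,f)+\epsilon(f)$.

Split $[0,T]$ into $2^n$ intervals $J$ of length $\tau_n=2^{-n}T$. Let $M_n$ be the span of their indicators and $P_n$ the orthogonal projection onto $M_n$. These spaces increase and have dense union, so $P_nf\to f$ for every $f\in H$. The sampled observation is

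$$
Z_n=P_ns_0+\epsilon_n,\qquad \epsilon_n=\frac1{\tau_n}\sum_J\epsilon(1_J)1_J .
$$

We write $Z_n(f)=(Z_n,f)$ and $\epsilon_n(f)=(\epsilon_n,f)$. By linearity, $\epsilon_n(f)=\epsilon(P_nf)$ almost surely. Let $\mathcal F_n=\sigma(\epsilon_0,\dots,\epsilon_n)$. The index $n=\infty$ will denote the analog case:

$$
P_\infty=I,\qquad \epsilon_\infty=\epsilon,\qquad Z_\infty=Z,\qquad \mathcal F_\infty=\sigma(\epsilon_0,\epsilon_1,\dots).
$$

Since $\epsilon(f)$ is defined only up to a null set for each $f$, integration over $f$ requires a jointly measurable version. Let $n_k(f)$ be the least $n$ with $\|f-P_nf\|\le2^{-k}$. This is a Borel function of $f$, and

$$
\sum_k E\,|\epsilon_{n_k(f)}(f)-\epsilon(f)|\le\sigma\sum_k2^{-k}<\infty .
$$

We may therefore take $\epsilon(f)$ to be $\lim_k\epsilon_{n_k(f)}(f)$ where a finite limit exists, and zero elsewhere. This version is $\mathcal B(H)\otimes\mathcal F_\infty$-measurable. By Fubini's theorem, any other jointly measurable version, such as the series used in [1], gives almost surely the same integrals below.

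## 3. Convergence results

For $0\le n\le\infty$, put

$$
\ell_n(x)=\exp\left(\frac{2Z_n(s(x))-\|P_ns(x)\|^2}{2\sigma^2}\right),\qquad I_n=\int \ell_n(x)D_{pr}(x)\,dx,
$$

$$
D_n(x|Z_n)=\frac{D_{pr}(x)\,\ell_n(x)}{I_n}. \tag{1}
$$

For finite $n$, the function $\ell_n(x)$ differs from the Gaussian likelihood $\exp(-\|Z_n-P_ns(x)\|^2/2\sigma^2)$ by a factor that does not depend on $x$. Thus (1) is the posterior density for the sampled data, formula (15) of [1]. For $n=\infty$ it is formula (16) of [1], and we denote it by $D(x|Z)$.

**Theorem 1.** *Let $D_{pr}$ be a probability density on $\mathbb R^4$, let $s:\mathbb R^4\to H$ be Borel measurable, and let $Z=s_0+\epsilon$ with $s_0\in H$ fixed.*

*(i) Almost surely, $0<I_n<\infty$ for all $n\le\infty$ and $I_n\to I_\infty$. In particular, $\inf_nI_n>0$ almost surely.*

*(ii) For every $x\in\mathbb R^4$, we have $D_n(x|Z_n)\to D(x|Z)$ almost surely. Also, almost surely, this convergence holds at Lebesgue almost every $x$.*

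*(iii) Almost surely, $\int|D_n(x|Z_n)-D(x|Z)|\,dx\to0$. Hence, outside a single null set, the posterior probabilities converge uniformly over all Borel sets.*

This contains Theorem 4 of [1], where $\inf_nI_n>0$ is imposed as a condition on the observation. In (ii), as in the proof in [1], the exceptional set may depend on $x$. The remark after the proofs shows that this cannot be avoided, even under the assumptions of [1].

We reduce Theorem 1 to a statement about the noise alone. For $f\in H$ and $n\le\infty$, let

$$
L_n(f)=\exp\left(\frac{2\epsilon_n(f)-\|P_nf\|^2}{2\sigma^2}\right).
$$

This variable is strictly positive. It has mean one, because $\epsilon_n(f)\sim N(0,\sigma^2\|P_nf\|^2)$.

**Theorem 2.** *Let $\nu$ be a Borel probability measure on $H$, and let $N_n=\int L_n(f)\,\nu(df)$ for $n\le\infty$. Almost surely, all the $N_n$ are finite and positive, and $N_n\to N_\infty$.*

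**Proof.** (Theorem 1) Expanding $\|P_n(s(x)-s_0)\|^2$ gives

$$
\ell_n(x)=\frac{L_n(s(x)-s_0)}{L_n(-s_0)},\qquad n\le\infty. \tag{2}
$$

This holds almost surely for each $x$. By Fubini's theorem it also holds almost surely for almost every $x$, so it may be integrated against $D_{pr}$.

By Theorem 2 for point masses, the numerator and the denominator of (2) converge almost surely to their positive values at $n=\infty$. By Theorem 2 for the law of $s(X)-s_0$, so does the integral of the numerator against $D_{pr}$, and these integrals are finite. This proves (i) and the first claim of (ii). The second claim of (ii) follows by Fubini's theorem.

For (iii), both $D_n$ and $D$ integrate to one, and $(D-D_n)^+\le D$. Hence, almost surely,

$$
\int|D_n-D|\,dx=2\int(D-D_n)^+dx\to0 . \qquad\square
$$

For Theorem 2 we need Lévy's upward theorem, which holds for any increasing σ-algebras $\mathcal F_n$ generating $\mathcal F_\infty$.

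**Lemma 1.** *If $Y$ is integrable and $\mathcal F_\infty$-measurable, then $Y_n=E[Y|\mathcal F_n]\to Y$ almost surely.*

**Proof.** Fix a rational $b$. Let $G_m$ be the event that $Y_n>b$ for some $n\ge m$, and let $G=\bigcap_mG_m$. For $A\in\mathcal F_k$ and $m\ge k$, split $A\cap G_m$ into the sets $A_n\in\mathcal F_n$ on which $n$ is the first index $\ge m$ with $Y_n>b$. Then

$$
E[(Y-b)1_{A\cap G_m}]=\sum_{n\ge m}E[(Y_n-b)1_{A_n}]\ge0 .
$$

Letting $m\to\infty$ gives $E[(Y-b)1_{A\cap G}]\ge0$ for all $A$ in the algebra $\bigcup_k\mathcal F_k$. The monotone class theorem extends this to all $A\in\mathcal F_\infty$. The choice $A=\{Y<b\}$ shows that $Y\ge b$ almost surely on $G$, and $G$ contains $\{\limsup_nY_n>b\}$. As $b$ was an arbitrary rational, $\limsup_nY_n\le Y$ almost surely. Now apply the same argument to $-Y$. $\square$

**Proof.** (Theorem 2) Fix $f\in H$ and a finite $n$. Since $P_nf$ and $f-P_nf$ are orthogonal,

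$$
L_\infty(f)=L_n(f)\,L_\infty(f-P_nf)\quad\text{almost surely.}
$$

The first factor is $\mathcal F_n$-measurable. The second has mean one and is independent of $\mathcal F_n$, because $\epsilon(f-P_nf)$ is jointly Gaussian with $\epsilon_0,\dots,\epsilon_n$ and uncorrelated with them. Therefore

$$
E[1_AL_\infty(f)]=E[1_AL_n(f)],\qquad A\in\mathcal F_n .
$$

Integrating with respect to $\nu$ and using Tonelli's theorem, we get

$$
N_n=E[N_\infty|\mathcal F_n],\qquad E[N_n]=E[N_\infty]=1 .
$$

Thus the $N_n$ are almost surely finite, and they are positive because their integrands are. Since $N_\infty$ is $\mathcal F_\infty$-measurable, Lemma 1 gives the convergence. $\square$

This completes the proof of Theorem 1. The rest of the section concerns its interpretation.

**Remark.** In general, no single null set serves for all $x$ in (ii). Choose unit vectors $h_k\in M_k$ orthogonal to $M_{k-1}$, and let

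$$
s(x)=\sum_{k\ge1}k^{-1}\cos(4^k\pi x_1)\,h_k,\qquad s_0=0 .
$$

The series converges uniformly in $H$, so $s$ is bounded and continuous. Let $D_{pr}$ be continuous, compactly supported and positive on $[0,1]^4$. Then the assumptions of [1, Theorem 4] hold. The variables $\xi_k=\epsilon(h_k)$ are independent $N(0,\sigma^2)$. Almost surely, for all $x$ and all finite $n$,

$$
Z_n(s(x))=\sum_{k\le n}k^{-1}\cos(4^k\pi x_1)\,\xi_k . \tag{3}
$$

Moreover, $\sum_k|\xi_k|/k=\infty$ almost surely, by the strong law of large numbers and Kronecker's lemma.

Fix an outcome for which these facts and (i) hold. Take $x=(x_1,0,0,0)$, where $x_1=\sum_{j\ge1}d_j4^{-j}$ with $d_j\in\{0,1\}$. Then $4^kx_1$ is the sum of an even integer, the digit $d_k$ and a number in $[0,1/3]$. Hence $(-1)^{d_k}\cos(4^k\pi x_1)\ge1/2$.

The digits thus prescribe the signs of the terms in (3), while the $k$th term has modulus between $|\xi_k|/(2k)$ and $|\xi_k|/k$. Taking the signs alternately positive and negative on sufficiently long blocks makes (3) unbounded both above and below. At the resulting point $x$, the sequence $D_n(x|Z_n)$ has lower limit $0$ and upper limit $\infty$.

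We close by checking that the limit density solves the analog inverse problem.

**Lemma 2.** *Let $s$ and $D_{pr}$ be as in Theorem 1. Let $X$ have density $D_{pr}$ and be independent of $\epsilon$, and let $Z=s(X)+\epsilon$. For every Borel set $B\subset\mathbb R^4$,*

$$
P(X\in B\,|\,Z)=\int_BD(x|Z)\,dx\quad\text{almost surely.}
$$

**Proof.** Consider the set of pairs $(x',\omega)$ for which (i) and (iii) hold with $s_0=s(x')$. It belongs to $\mathcal B(\mathbb R^4)\otimes\mathcal F_\infty$, and each of its $x'$-sections has probability one. Since $X$ is independent of $\mathcal F_\infty$, both statements hold almost surely with $s_0=s(X)$.

We have $Z_k=P_kZ_n$ almost surely for $k\le n$. The finite-dimensional Bayes formula and (iii) therefore give

$$
P(X\in B\,|\,Z_0,\dots,Z_n)=\int_BD_n(x|Z_n)\,dx\to\int_BD(x|Z)\,dx
$$

almost surely. By Lemma 1, the left side tends to $P(X\in B\,|\,Z_0,Z_1,\dots)$. Each $Z_n$ is a function of $Z$, and $Z_n(f)\to Z(f)$ in probability for every $f\in H$. So the sequence $(Z_n)$ and the observation $Z$ generate the same σ-algebra up to null sets. $\square$
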